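# First-order error bounds for the explicit-impulse scheme in zero-sum stochastic impulse games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a finite horizon zero-sum game in $\mathbb R^d$ in which both players use impulses of arbitrary direction. The two costs are positive concave functions of the length of the impulse. Their graphs may cross, but are neither tangent nor asymptotic to each other. For fixed plus proportional costs, this only means that the two costs are not identical.

For a uniformly elliptic diffusion and smooth, bounded, time-independent data, we prove that the explicit-impulse scheme of El Asri and Zolome, posed on the whole lattice, has maximum-norm error $O(h+\Delta x)$ up to logarithmic factors. With a centred drift the error is $O(h+\Delta x^2)$, again up to logarithmic factors. These powers are optimal. Two runs of the scheme with slightly shifted fixed costs give feedback policies that form a Nash equilibrium of the continuous-time game to the same accuracy. For degenerate diffusions and bounded Lipschitz data, we prove that restricting the intervention dates to a grid of step $h$ causes an error $O(h)$.

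## 1 Introduction

Impulse games model competition between agents who pay a fixed charge each time they act. They can rarely be solved explicitly. One therefore wants to know how far a computed value is from the true one, and how much a player can lose by following a computed policy.

*1.1. Background for the study.* The Hamilton–Jacobi–Bellman–Isaacs (HJBI) equation of the game is

$$
\begin{cases}
\max\Big\{\min\big[-\partial_tV-\mathcal LV-f,\;V-H^cV\big],\;V-H^\chi V\Big\}=0&\text{in }(0,T)\times\mathbb R^d,\\
V(T,\cdot)=g,
\end{cases}\tag{1.1}
$$

where $\mathcal L=b\cdot D+\frac12\operatorname{tr}(\sigma\sigma^*D^2)$ and, for the costs considered here,

$$
H^cv(x)=\sup_{\xi}\,[v(x+\xi)-c(|\xi|)],\qquad H^\chi v(x)=\inf_{\eta}\,[v(x+\eta)+\chi(|\eta|)].
$$

Such equations were studied by Cosso [9], El Asri & Mazid [12] and Perninge [20]. El Asri & Zolome [13] adapted to them, in dimension one, the explicit-impulse scheme for one-player problems [2, 3]. Their convergence analysis follows Barles & Souganidis [6] and gives no rate.

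The error estimates that we know of concern a single player. Bonnans, Maroso & Zidani [7] obtained fractional orders for monotone schemes by Krylov's method of shaking the coefficients. Reisinger & Zhang [21] showed that penalization has order one half for Lipschitz data, and order one for more regular data. Cortey-Dumont [8] gave maximum-norm bounds for finite elements in the elliptic case. These works rely on the convex structure of the one-player problem, which (1.1) lacks.

The costs raise a second difficulty. When all impulses in $\mathbb R^d$ are allowed, the joint condition on the costs in [9, 13] forces them to be bounded, with $\inf(c-\chi)>0$. Then $V\le H^\chi V$ implies $V>H^cV$, so the maximizer never acts. We want to allow the cost curves to cross. At a crossing, one player can undo the other's impulse at zero net cost, which the no-free-loop condition of [20] excludes.

*1.2. Contribution.* Our main result is Theorem 3.2. For the costs described in the abstract, a uniformly elliptic diffusion and smooth bounded autonomous data, the scheme of [13] with $\Delta x=h$ satisfies

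$$
\|V^h-V\|_\infty\le Ch|\log h|
$$

in every dimension. A centred variant with $h=\Delta x^2$ has error $O(\Delta x^2|\log\Delta x|^2)$. Up to logarithms, these are the orders of the same schemes for a linear equation with a smooth solution. Nothing is assumed about the free boundaries. We know of no published rate for this scheme, even with one player.

Under the same hypotheses, Theorem 4.1 gives the same accuracy for computed policies. Theorem 3.1 treats discretization in time alone. It gives order $h$ with no logarithm, for bounded Lipschitz data and without ellipticity.

The proof has three parts.

1. The impulses change the numerical solution by only $O(h)$ per step. The scheme is therefore a linear scheme with a bounded source.
2. The exact solution of the linear equation with that source solves (1.1) up to a small error in the obstacles.
3. Such an error has a Lipschitz effect on the solution, despite the free loops and the lack of convexity.

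Several ingredients have classical antecedents. The first part is a bound of Lewy–Stampacchia type [17]. The reduction of obstacle problems to linear maximum-norm estimates goes back to Baiocchi [4] and Nitsche [19]. Testing a residual against the heat kernel is standard in a posteriori analysis [11]. Order $h$ in time is known for optimal stopping with a semiconvex obstacle [5]. The third part uses a quantitative form of smooth fit; see [15] for that principle with one player.

*1.3. Organization of the paper.* Section 2 describes the game and proves the stability estimate. Section 3 proves the error bounds. Section 4 treats the computed policies, Section 5 shows that the orders are sharp, and Section 6 concludes.

## 2 Assumptions and formulation of the problem

### 2.1 The two-player impulse game

We write $\|\cdot\|$ for the supremum norm. The letter $C$ denotes constants that depend only on the data.

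**Assumption 2.1.**

- $[\mathbf H_{b,\sigma,f}]$ The functions $b,\sigma,f$ are bounded and continuous on $[0,T]\times\mathbb R^d$, and Lipschitz in $x$ uniformly in $t$.
- $[\mathbf H_{c,\chi}]$ The costs $c,\chi\in C^1([0,\infty))$ are concave and nondecreasing, and $k:=\min(c(0),\chi(0))>0$.
- $[\mathbf H_g]$ The function $g$ is bounded and Lipschitz, and $H^cg\le g\le H^\chi g$.
- $[\mathbf H_{\rm tr}]$ There is no $r\ge0$ with $c(r)=\chi(r)$ and $c'(r)=\chi'(r)$. Moreover $\liminf_{r\to\infty}|c(r)-\chi(r)|>0$.

Let $X^{t,x}$ be the uncontrolled solution of $dX=b\,ds+\sigma\,dB$ started from $(t,x)$, where $B$ is a Brownian motion.

A *play* from $(t,x)$ is a nondecreasing sequence of stopping times $\tau_i\ge t$, each with an $\mathcal F_{\tau_i}$-measurable choice of a player and of an impulse $\zeta_i\in\mathbb R^d$. The impulse is executed if $\tau_i<T$, and $\mathfrak n$ denotes the number of executed impulses. The state $X$ follows the diffusion between impulses and moves by $\zeta_i$ at the $i$-th one. As in [1], impulses with the same date are executed one after another. This differs from [9, 13], where an impulse of player II cancels a simultaneous impulse of player I.

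A play is *admissible* if the sum of all its costs has finite expectation. Player I maximizes, and player II minimizes,

$$
J=\mathbb E\Big[\int_t^Tf(s,X_s)\,ds+g(X_T)-\sum_{\text{impulses of I}}c(|\zeta_i|)+\sum_{\text{impulses of II}}\chi(|\zeta_i|)\Big].
$$

### 2.2 The HJBI inequality and its approximate solutions

Put $m=\min(c,\chi)$ and $\Lambda=\max(c'(0),\chi'(0))$. Each $\varphi\in\{c,\chi,m\}$ is concave, nondecreasing and $\Lambda$-Lipschitz, with $\varphi(0)\ge k$. Hence

$$
\varphi(|\xi+\eta|)\le\varphi(|\xi|)+\varphi(|\eta|)-k.\tag{2.1}
$$

It follows that

$$
H^cv(x+\xi)\le H^cv(x)+c(|\xi|)-k,\qquad H^\chi v(x+\eta)\ge H^\chi v(x)-\chi(|\eta|)+k.\tag{2.2}
$$

The *defect* of a bounded function $v$ is

$$
\operatorname{def}(v)=\sup_{x,y}\big(v(x)-v(y)-m(|x-y|)\big)^+ .
$$

Thus $\operatorname{def}(v)\le\varepsilon$ if and only if $H^cv-\varepsilon\le v\le H^\chi v+\varepsilon$. Also $\operatorname{def}(v+w)\le\operatorname{def}(v)+2\|w\|$.

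**Definition 2.1.** A bounded uniformly continuous function $U$ on $[0,T]\times\mathbb R^d$ is an *$\varepsilon$-solution* if:

1. $\|U(T)-g\|\le\varepsilon$, and $\operatorname{def}(U(t))\le\varepsilon$ for all $t$;
2. $-\partial_tU-\mathcal LU\le f$ in the viscosity sense in $\{0<t<T,\ U>H^cU+\varepsilon\}$;
3. $-\partial_tU-\mathcal LU\ge f$ in the viscosity sense in $\{0<t<T,\ U<H^\chi U-\varepsilon\}$.

We call $U$ *$\rho$-regular* if $|U(t,x)-U(s,y)|\le k/8$ whenever $|t-s|\le\rho$ and $|x-y|\le\rho$. In that case $H^cU$ and $H^\chi U$ are $\rho$-regular too.

**Lemma 2.1.** *The $0$-solutions are exactly the bounded uniformly continuous viscosity solutions of (1.1).*

*Proof.* A $0$-solution clearly solves (1.1). Conversely, a viscosity solution $U$ satisfies 2 and 3. The points where $U$ can be touched by a test function from a given side are dense. By continuity, $U\le H^\chi U$ everywhere, and $U\ge H^cU$ on $\{U<H^\chi U\}$.

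Fix $t$ and suppose that $U(y)=H^\chi U(y)$. Let $\eta$ attain the infimum within $\gamma<k$. By (2.2), $U<H^\chi U$ at $y+\eta$. Therefore, for every $\xi$,

$$
U(y)+\gamma\ge U(y+\eta)+\chi(|\eta|)\ge U(y+\eta+\xi)+\chi(|\eta|)-c(|\xi|)\ge U(y+\xi)-c(|\xi|).
$$

Letting $\gamma\to0$ gives $U(y)\ge H^cU(y)$. ∎

**Lemma 2.2.** *Let $\mu$ be bounded and Borel, and let $U$ be a bounded uniformly continuous function with*

$$
U(t,x)=\mathbb E\Big[U(T,X_T^{t,x})+\int_t^T(f+\mu)(s,X^{t,x}_s)\,ds\Big].\tag{2.3}
$$

*Suppose that condition 1 holds, that $U\le H^cU+\varepsilon$ on $\{\mu>0\}$, and that $U\ge H^\chi U-\varepsilon$ on $\{\mu<0\}$. Then $U$ is an $\varepsilon$-solution.*

*Proof.* By the Markov property, $U(s,X_s)+\int_t^s(f+\mu)$ is a martingale. In the open set of condition 2 we have $\mu\le0$. So $U(s,X_s)+\int_t^sf$ is a submartingale until the exit from that set, and Itô's formula applied to a test function gives condition 2. Condition 3 is symmetric. ∎

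### 2.3 Example of application

The exchange rate model of [13] uses the costs $c(r)=k_1+\lambda_1r$ and $\chi(r)=k_2+\lambda_2r$, with $k_i>0$ and $\lambda_i\ge0$. They satisfy $[\mathbf H_{\rm tr}]$ exactly when $(k_1,\lambda_1)\ne(k_2,\lambda_2)$. In particular, one player may have the smaller fixed cost and the other the smaller proportional cost. One-player impulse control is the special case $\chi=c+1$.

**Remark 2.1.** For equal costs, (1.1) need not determine $V$. Take $d=1$, $b=\sigma=0$ and $c=\chi=k+\lambda r$. Write $[x]_R$ for the projection of $x$ onto $[-R,R]$, and put $g=\lambda[x]_4+\frac k4[x]_2$ and $a=k/(8T)$. Let $f$ be odd and Lipschitz, with $|f|\le a$, $f(3)=a$, and $f=-a$ on $[1,\infty)\setminus(2,4)$.

For $|s|\le a$, let $G_s$ equal $\min(f,s)$ on $[1,\infty)$, $\max(f,s)$ on $(-\infty,-1]$, and $f$ in between. Then $V_s=g+(T-t)G_s$ has zero defect. Indeed, $G_s(x)\le G_s(y)$ when $x\ge1$ and $y\le-1$, while all other pairs satisfy $g(x)-g(y)\le m(|x-y|)-k/4$.

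Where $G_s<f$, we have $x\in(2,4)$, and the jump to $-3$ shows that $V_s=H^\chi V_s$. Where $G_s>f$, the jump to $3$ shows that $V_s=H^cV_s$. So all the functions $V_s$ solve (1.1).

### 2.4 Convergence analysis

We first show that the two players act at different marginal costs.

**Lemma 2.3.** *There is $\kappa>0$ such that $|c'(r)-\chi'(s)|\ge\kappa$ whenever $c(r)\le\chi(r)+\kappa$ and $\chi(s)\le c(s)+\kappa$.*

*Proof.* Otherwise take $r_n,s_n$ violating the claim for $\kappa=1/n$. By symmetry we may assume $\liminf_{r\to\infty}(c-\chi)>0$. Then $(r_n)$ is bounded. Along a subsequence, $r_n\to r$ with $c(r)\le\chi(r)$, and $\chi'(s_n)\to p:=c'(r)$.

If $(s_n)$ is unbounded, then $\chi'\ge p\ge c'$ on $[r,\infty)$. This gives $\chi\ge c$ there, a contradiction. So we may assume $s_n\to s$, with $\chi(s)\le c(s)$ and $\chi'(s)=p$. By concavity,

$$
\chi(s)\le c(s)\le c(r)+p(s-r)\le\chi(r)+p(s-r)\le\chi(s).
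$$

All these inequalities are equalities. Hence $c(r)=\chi(r)$, and $\chi$ is affine between $r$ and $s$, so that $\chi'(r)=p$. This contradicts $[\mathbf H_{\rm tr}]$. ∎

**Proposition 2.1.** *Let Assumption 2.1 hold. For every $\rho>0$ there are $C_\rho,\varepsilon_\rho>0$ such that any two $\rho$-regular $\varepsilon$-solutions $u,w$ with $0<\varepsilon\le\varepsilon_\rho$ satisfy $\|u-w\|\le C_\rho\varepsilon$.*

*Proof.* Let $K=1+2\operatorname{Lip}(b)+\operatorname{Lip}(\sigma)^2$. Choose $R$ large, and then $\varepsilon_\rho\le\min(k/8,\kappa/3)$ small, so that

$$
14\big(e^{KT}/R+\varepsilon_\rho\Lambda/\rho\big)\le(\kappa/4)^2 .
$$

Put $A(t)=e^{K(T-t)}/(R\varepsilon)$. For $\alpha,\gamma>0$, define on $(0,T]\times\mathbb R^{2d}$

$$
\Psi=u(t,x)-w(t,y)-\tfrac12A(t)|x-y|^2-\gamma(T-t)-\frac\alpha t,\qquad q=A(t)(x-y).
$$

Let $M=\sup\Psi$. Call a point $P=(t,x,y)$ *high* if $\Psi(P)\ge M-4\varepsilon$. Say that it has *type I* if $u\le H^cu+\varepsilon$ at $(t,x)$, and *type II* if $w\ge H^\chi w-\varepsilon$ at $(t,y)$.

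*Step 1: approximate smooth fit.* Let $P$ be high and of type I. We omit $t$ from the notation. Choose $\xi$ with $u(x+\xi)-c(|\xi|)\ge H^cu(x)-\varepsilon$. Then

$$
u(x+\xi)-u(x)\ge c(|\xi|)-2\varepsilon .
$$

Regularity gives $|\xi|>\rho$, and $\operatorname{def}(u)\le\varepsilon$ gives $c(|\xi|)\le\chi(|\xi|)+3\varepsilon$.

Put $p=c'(|\xi|)\xi/|\xi|$. We shall use the elementary inequality

$$
|\xi+z|\le|\xi|+\frac{\xi\cdot z}{|\xi|}+\frac{|z|^2}{2|\xi|}.\tag{2.4}
$$

Together with the concavity of $c$ and $\operatorname{def}(w)\le\varepsilon$, it gives, for all $z$,

$$
w(y+\xi+z)\le w(y)+\varepsilon+c(|\xi|)+p\cdot z+\frac{\Lambda}{2\rho}|z|^2 .
$$

Consequently

$$
M\ge\Psi(t,x+\xi,y+\xi+z)\ge\Psi(P)-3\varepsilon+(q-p)\cdot z-\tfrac12(A+\Lambda/\rho)|z|^2 .
$$

Maximizing in $z$ yields $|q-p|^2\le14\varepsilon(A+\Lambda/\rho)$. Hence $\big||q|-c'(|\xi|)\big|\le\kappa/4$.

Call $P'=(t,x+\xi,y+\xi)$ the *target* of $P$. It has the same $q$ as $P$, and $\Psi(P')\ge\Psi(P)-3\varepsilon$. By (2.2), $u-H^cu\ge k-\varepsilon$ at $(t,x+\xi)$.

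For a high point of type II, exchange $(u,w,c,\chi)$ with $(-w,-u,\chi,c)$. We obtain $\eta$ with $\chi(|\eta|)\le c(|\eta|)+3\varepsilon$ and $\big||q|-\chi'(|\eta|)\big|\le\kappa/4$, and a target at which $H^\chi w-w\ge k-\varepsilon$. Lemma 2.3 now shows:

$$
\text{the values of }q\text{ at a high point of type I and at one of type II differ by at least }\kappa/2.\tag{2.5}
$$

*Step 2: localization.* Fix a smooth even function $\zeta:\mathbb R\to[0,1]$, equal to $1$ near $0$ and supported in $[-1,1]$. We choose a high point $P_0=(t_0,x_0,y_0)$ and a cutoff $\beta$ as follows.

If no point with $\Psi\ge M-\varepsilon$ has either type, let $P_0$ be any such point and put

$$
\beta=\zeta\big((t-t_0)/\rho\big)\,\zeta\big(|x-x_0|/\rho\big).
$$

Otherwise let $P_0$ be the target of a point with $\Psi\ge M-\varepsilon$ that has one of the types, and multiply this $\beta$ by $\zeta(4|q-q(P_0)|/\kappa)$.

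In both cases, a point with $\beta>0$ and $\Psi\ge\Psi(P_0)$ has neither type. This is clear in the first case. In the second, the type that produced $P_0$ is excluded because the corresponding gap is at least $k-\varepsilon-k/4>\varepsilon$ on $\{\beta>0\}$. The other type is excluded by (2.5).

The set $\{\Psi+5\varepsilon\beta\ge M+\varepsilon\}$ contains $P_0$, lies in $\{\beta>0\}$, and is compact. So $\Psi+5\varepsilon\beta$ attains its maximum at a point $\hat P=(\hat t,\hat x,\hat y)$ of this set. Since $\beta\le1=\beta(P_0)$, we have $\Psi(\hat P)\ge\Psi(P_0)$. Thus $\hat P$ has neither type.

*Step 3: the differential inequality.* Let

$$
\mathcal G=b(t,x)\cdot D_x+b(t,y)\cdot D_y+\tfrac12\operatorname{tr}\big(\Sigma\Sigma^*D^2_{(x,y)}\big),\qquad \Sigma=\begin{pmatrix}\sigma(t,x)\\ \sigma(t,y)\end{pmatrix}.
$$

Write $\partial_t+\mathcal G$ in the variables $(t,x,q)$. The drift and volatility of $x$ are bounded, and those of $q$ are at most $C|q|$. When $\beta$ depends on $q$, it is supported in $\{|q|\le\Lambda+\kappa\}$. Hence $|(\partial_t+\mathcal G)\beta|\le C_1$, with $C_1$ independent of $\varepsilon,\alpha,\gamma$.

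Suppose that $\hat t<T$. Then condition 2 applies to $u$ near $(\hat t,\hat x)$, and condition 3 applies to $w$ near $(\hat t,\hat y)$. Apply the theorem of sums [10, Theorem 8.3] to the smooth function

$$
\Theta=\tfrac12A|x-y|^2+\gamma(T-t)+\alpha/t-5\varepsilon\beta .
$$

It gives $-(\partial_t+\mathcal G)\Theta\le f(\hat t,\hat x)-f(\hat t,\hat y)$ at $\hat P$. By the choice of $K$,

$$
\gamma\le5C_1\varepsilon+\operatorname{Lip}(f)|\hat x-\hat y|-\tfrac12A|\hat x-\hat y|^2\le\big(5C_1+\tfrac12R\operatorname{Lip}(f)^2\big)\varepsilon .
$$

We take $\gamma=(5C_1+R\operatorname{Lip}(f)^2+1)\varepsilon$, which makes this impossible. So $\hat t=T$, and

$$
M-4\varepsilon\le\Psi(\hat P)\le2\varepsilon+\tfrac12R\operatorname{Lip}(g)^2\varepsilon .
$$

Taking $x=y$ in $\Psi$ and letting $\alpha\to0$ gives $u-w\le C_\rho\varepsilon$. Finally, exchange $u$ and $w$. ∎

## 3 Discretization and numerical approximation

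Let $h=T/N$ and $t_n=T-nh$. Let $\delta=\Delta x$ and $\mathbb K=\delta\mathbb Z^d$. For functions on $\mathbb K$, the operators $H^c,H^\chi$ and the defect are defined with lattice points only.

### 3.1 Intervention operators

Put

$$
\Pi v=\min\{\max[v,H^cv],H^\chi v\}.
$$

This operator increases neither the supremum norm nor the Lipschitz constant. The next two lemmas hold on both $\mathbb R^d$ and $\mathbb K$. They show that one round of impulses removes a small defect, and that a diffusion step creates a defect of order $h$ only, although it moves the state by $\sqrt h$.

**Lemma 3.1.** *We have $\|\Pi v-v\|\le\operatorname{def}(v)$. If $\operatorname{def}(v)\le k/2$, then $\operatorname{def}(\Pi v)=0$.*

*Proof.* The first claim follows from $\min[v,H^\chi v]\le\Pi v\le\max[v,H^cv]$. For the second, fix $x,y$ and put $r=|x-y|$.

Suppose that $\Pi v(y)=H^\chi v(y)$. For every $z$, (2.1) gives

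$$
v(x)-v(z)-\chi(|z-y|)\le m(|x-z|)-m(|z-y|)+\operatorname{def}(v)\le m(r)-k+\operatorname{def}(v).
$$

Hence $\Pi v(x)-\Pi v(y)\le m(r)-k+2\operatorname{def}(v)\le m(r)$.

Otherwise $\Pi v(y)=\max[v,H^cv](y)$. We have $\Pi v(x)\le H^\chi v(x)\le v(y)+\chi(r)$. By (2.2), we also have $\Pi v(x)\le\max[v,H^cv](x)\le H^cv(y)+c(r)$. Again $\Pi v(x)-\Pi v(y)\le m(r)$. ∎

**Lemma 3.2.** *For $x$ in $\mathbb R^d$ or in $\mathbb K$, let $\Xi_x$ be a random point of the domain of $v$, with $|\mathbb E(\Xi_x-x)|\le\tau$ and $\mathbb E|\Xi_x-x|^2\le\tau$. If $\bar v(x)=\mathbb Ev(\Xi_x)$ is $L$-Lipschitz, then*

$$
\operatorname{def}(\bar v)\le\operatorname{def}(v)+2\Lambda\tau(1+L/k).
$$

*Proof.* Pairs at distance $r=|x-y|\le k/L$ do not contribute to the defect. For the other pairs, (2.4) gives $\mathbb E|\Xi_x-\Xi_y|\le r+2\tau+2\tau/r$ under any coupling. By Jensen's inequality,

$$
\bar v(x)-\bar v(y)\le\operatorname{def}(v)+m(r+2\tau+2\tau L/k).
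$$

It remains to use that $m$ is $\Lambda$-Lipschitz. ∎

### 3.2 Discretization in time

Suppose that at each date $t_n<T$ player II may give one impulse, and that player I may do so if II passes. Backward induction for this game reads

$$
W^0=g,\qquad \widetilde W^n(x)=\mathbb E\Big[W^{n-1}(X^{t_n,x}_{t_{n-1}})+\int_{t_n}^{t_{n-1}}f(s,X_s^{t_n,x})\,ds\Big],\qquad W^n=\Pi\widetilde W^n .
$$

**Theorem 3.1.** *Under Assumption 2.1, equation (1.1) has a unique bounded uniformly continuous viscosity solution $V$, and*

$$
\max_{0\le n\le N}\|W^n-V(t_n)\|\le Ch .
$$

*Proof.* We have $\mathbb E|X_s^{t,x}-X_s^{t,y}|\le e^{K(s-t)}|x-y|$. So $W^n$ and $\widetilde W^n$ are bounded and Lipschitz uniformly in $n$ and $h$. It suffices to consider small $h$.

By induction, Lemmas 3.2 and 3.1 give $\operatorname{def}(\widetilde W^n)\le Ch$ and $\operatorname{def}(W^n)=0$. Hence $j^n=W^n-\widetilde W^n$ is uniformly Lipschitz, and $\|j^n\|\le Ch$. Define

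$$
W(t,x)=\mathbb E\Big[g(X^{t,x}_T)+\int_t^Tf(s,X^{t,x}_s)\,ds+\sum_{n\ge1,\ t_n\ge t}j^n(X^{t,x}_{t_n})\Big].
$$

Then $W(t_n)=W^n$ and $W(t_n+)=\widetilde W^n$. The function $W(t)$ is uniformly Lipschitz, and $\operatorname{def}(W(t))\le Ch$ by Lemma 3.2. The Markov property gives $\|W(t)-W(s)\|\le C(|t-s|^{1/2}+h)$.

Let $\mu=j^n/h^4$ on $[t_n,t_n+h^4]\times\mathbb R^d$ for $1\le n\le N$, and $\mu=0$ elsewhere. Define $U_h$ by (2.3) with $U_h(T)=g$. It is bounded and uniformly continuous.

Spreading one term $j^n$ over a time interval of length $h^4$ changes its expectation by $O(h^2)$. At most one such interval is cut by the initial time $t$, and it contributes $O(h)$. So $\|U_h-W\|\le Ch$. In particular, $U_h$ is $\rho$-regular with $\rho$ independent of $h$, and $\operatorname{def}(U_h(t))\le Ch$.

On $[t_n,t_n+h^4]$ we have $\|U_h(t)-\widetilde W^n\|\le Ch$. Moreover, $j^n>0$ implies $\widetilde W^n<H^c\widetilde W^n$, and $j^n<0$ implies $\widetilde W^n>H^\chi\widetilde W^n$. By Lemma 2.2, $U_h$ is a $Ch$-solution.

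Proposition 2.1 gives $\|U_h-U_{h'}\|\le Ch$ for $h'\le h$. So $U_h$ converges uniformly to a function $V$, with $\|U_h-V\|\le Ch$. Viscosity inequalities pass to uniform limits, so $V$ is a $0$-solution.

Any two $0$-solutions are $\rho$-regular for some $\rho$, and are $\varepsilon$-solutions for every $\varepsilon>0$. They therefore coincide. Lemma 2.1 completes the proof. ∎

### 3.3 The numerical approximation scheme

**Assumption 3.1.** The data do not depend on $t$. We have $f,g\in C_b^2$ and $b\in C_b^3$. There is a finite set $\mathcal S\subset\mathbb Z^d$, containing the basis vectors $e_1,\dots,e_d$, such that

$$
\tfrac12\sigma\sigma^*=\sum_{e\in\mathcal S}a_e\,ee^*,\qquad 0\le a_e\in C_b^3,\qquad a_{e_j}\ge\nu>0 .
$$

For $d=1$, one takes $a_{e_1}=\sigma^2/2$. In general, every uniformly elliptic $C^3_b$ matrix has such a representation, by the Motzkin–Wasow decomposition [18] and a partition of unity in the space of matrices.

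Let $I$ denote multilinear interpolation from $\mathbb K$. Let $D_j$ and $D_j^0$ be the forward and centred difference quotients. Fix $\theta\in\{0,1\}$ and put

$$
\Delta_ev=\frac{v(\cdot+\delta e)-2v+v(\cdot-\delta e)}{\delta^2},\qquad \mathcal A=\sum_{e\in\mathcal S}a_e\Delta_e,\qquad L_\delta=\mathcal A+(1-\theta)\,b\cdot D^0 .
$$

The scheme computes bounded functions on $\mathbb K$ by $V^0=g$ and

$$
\begin{aligned}
Z^n(x)&=IV^{n-1}\big(x+\theta hb(x)\big)+hf(x),\\
Y^n&=\min\{\max[Z^n,H^cV^{n-1}],\,H^\chi V^{n-1}\},\\
V^n-hL_\delta V^n&=Y^n .
\end{aligned}\tag{3.1}
$$

For $\theta=1$ and $d=1$, this is the scheme of [13, Remark 3.2 and Algorithm 1], with lattice impulses and without truncation of the domain. For $\theta=0$ the drift is centred. Each step requires one linear solve.

For $h,\delta\le1/2$, set

$$
\ell=|\log(h\delta)|,\qquad \mathcal E=\ell\,(h+\theta\delta+\ell\delta^2).
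$$

**Theorem 3.2.** *Under Assumptions 2.1 and 3.1, there are $C,\mathcal E_0>0$ such that, whenever $\mathcal E\le\mathcal E_0$,*

$$
\max_{0\le n\le N}\ \sup_{x\in\mathbb K}|V^n(x)-V(t_n,x)|\le C\mathcal E .
$$

Since $\mathcal E\ge h+\delta^2$, we may assume that $h$ and $\delta$ are small. Up to and including Proposition 3.1, we do not use $[\mathbf H_{\rm tr}]$. The constants there depend on the costs only through a lower bound for $k$ and an upper bound for $\Lambda$, and on $g$ only through a bound for its $C^2$ norm.

#### 3.3.1 Monotonicity

**Lemma 3.3.** *The scheme is well defined, $\|V^n\|\le C$, and $\|V^n-V^{n-1}\|\le Ch$.*

*Proof.* When $\delta\|b\|\le2\nu$, the operator $L_\delta$ generates a Markov chain on $\mathbb K$ with bounded rates. Let $\Xi_x$ be the position of this chain, started at $x$, at an independent exponential time of mean $h$. The chain has bounded drift and bounded variance per unit time, uniformly in $\delta$. Thus

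$$
V^n(x)=\mathbb E\,Y^n(\Xi_x),\qquad |\mathbb E(\Xi_x-x)|+\mathbb E|\Xi_x-x|^2\le Ch.\tag{3.2}
$$

Since the costs are positive, $\|V^n\|\le\|Y^n\|\le\|V^{n-1}\|+h\|f\|$.

The map $V^{n-1}\mapsto V^n$ is nonexpansive and independent of $n$. Hence

$$
\|V^n-V^{n-1}\|\le\|V^1-g\|\le\|Y^1-g\|+h\|L_\delta g\| .
$$

Finally,

$$
\|Y^n-\Pi V^{n-1}\|\le\|Z^n-V^{n-1}\|.\tag{3.3}
$$

Since $\Pi g=g$, this gives $\|Y^1-g\|\le Ch$. ∎

#### 3.3.2 Stability

Write $[v]_1=\max_j\|D_jv\|$ and $[v]_2=\max_{i,j}\|D_iD_jv\|$.

**Lemma 3.4.** *For every bounded $v$ on $\mathbb K$ and every $\gamma>0$,*

$$
[v]_1\le\gamma\|\mathcal Av\|+C_\gamma\|v\|,\qquad [v]_2\le C|\log\delta|\,(\|\mathcal Av\|+\|v\|).
$$

*Proof.* Fix $x_0\in\mathbb K$, and let $\mathcal A_0$ be $\mathcal A$ with its coefficients frozen at $x_0$. It generates the walk $S_t=\delta\sum_ee\,(N_e^+-N_e^-)$, where the $N_e^\pm$ are independent Poisson variables of mean $a_e(x_0)t/\delta^2$. Let $p_t$ be the law of $S_t$, and put $r_t=\sqrt t+\delta$. We claim that

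$$
\sum_{z\in\mathbb K}(1+|z|/r_t)\,|D^\alpha p_t(z)|\le Cr_t^{-|\alpha|},\qquad|\alpha|\le2.\tag{3.4}
$$

For $\alpha=0$ this follows from $\mathbb E|S_t|^2\le Ct$. That case implies the case $|\alpha|=1$ when $t\le\delta^2$. When $t>\delta^2$, let $\lambda\ge\nu t/\delta^2$ be the mean of $N^+_{e_j}$. The Poisson identity $\mathbb E[NF(N)]=\lambda\,\mathbb EF(N+1)$ gives

$$
p_t(z)-p_t(z-\delta e_j)=\mathbb E\big[(1-N_{e_j}^+/\lambda)\mathbf 1_{\{S_t=z\}}\big].
$$

By the Cauchy–Schwarz inequality, the weighted sum of these differences is at most $C\lambda^{-1/2}\le C\delta/r_t$. The case $|\alpha|=2$ follows from $D_iD_jp_t=D_ip_{t/2}*D_jp_{t/2}$. This proves (3.4).

For $\omega\ge1$, put $G=\int_0^\infty\exp(-\omega t)\,p_t\,dt$. Integrating (3.4) gives

$$
\sum_z|D_jG|+\sum_z(|z|+\delta)|D_iD_jG|\le C\omega^{-1/2},\qquad\sum_z|D_iD_jG|\le C|\log\delta| .
$$

Since $G$ is the kernel of $(\omega-\mathcal A_0)^{-1}$,

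$$
v=G*(\omega v-\mathcal Av)+\sum_eG*\big((a_e-a_e(x_0))\Delta_ev\big).
$$

Apply $D_iD_j$, evaluate at $x_0$, and use that $a_e$ is Lipschitz. Taking the supremum over $x_0$ gives

$$
[v]_2\le C|\log\delta|\,(\omega\|v\|+\|\mathcal Av\|)+C\omega^{-1/2}[v]_2 .
$$

Next apply $D_j$ instead. In the last sum, move one difference from $\Delta_ev$ onto $D_jG(x_0-\cdot)(a_e-a_e(x_0))$ by summation by parts. This gives

$$
[v]_1\le C\omega^{-1/2}\big(\omega\|v\|+\|\mathcal Av\|+[v]_1\big).
$$

Both claims follow by taking $\omega$ large. ∎

The effect of the impulses is recorded by the source term

$$
\mu^n=(Y^n-Z^n)/h .
$$

**Lemma 3.5.** *For small $h$ and all $n$,*

$$
\|\mu^n\|\le C,\qquad\operatorname{def}(V^n)\le Ch,\qquad[V^n]_1\le C,\qquad[V^n]_2\le C\ell .
$$

*Proof.* Suppose that $\operatorname{def}(V^j)\le k/2$ for all $j<n$. This holds for $n=1$, since $\operatorname{def}(V^0)=0$. Put $K_n=1+\max_{j\le n}[V^j]_1$, which is finite.

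For $1\le j\le n$ we have $\|Z^j-V^{j-1}\|\le ChK_n$. By (3.3) and Lemma 3.1, $\operatorname{def}(Y^j)\le ChK_n$. Then (3.2) and Lemma 3.2 give $\operatorname{def}(V^j)\le ChK_n$. Using (3.3) and Lemma 3.1 once more,

$$
\|Y^j-V^{j-1}\|\le ChK_n .
$$

Now $hL_\delta V^j=(V^j-V^{j-1})-(Y^j-V^{j-1})$, so Lemma 3.3 yields $\|\mathcal AV^j\|\le CK_n$. By Lemma 3.4, $K_n\le\gamma CK_n+C_\gamma$. A small $\gamma$ gives $K_n\le C$, with $C$ independent of $n,h,\delta$.

Thus $\operatorname{def}(V^n)\le Ch\le k/2$ for small $h$, and the induction continues. The bound on $\mu^n$ follows from those on $Y^n-V^{n-1}$ and $Z^n-V^{n-1}$. The bound on $[V^n]_2$ follows from Lemma 3.4. ∎

#### 3.3.3 Nonlocal consistency

Put $\mu(t,\cdot)=I\mu^n$ for $t\in[t_n,t_{n-1})$, and define $U$ by (2.3) with $U(T)=g$. For $x_0\in\mathbb K$, let

$$
Q^n(x_0)=[t_n,t_{n-1}]\times\big(x_0+[-\delta,\delta]^d\big).
$$

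If $\mu^n(x_0)>0$, then (3.1) shows that some $\xi\in\mathbb K$ satisfies $V^{n-1}(x_0+\xi)-c(|\xi|)>Z^n(x_0)$. If $\mu^n(x_0)<0$, some $\eta\in\mathbb K$ satisfies $V^{n-1}(x_0+\eta)+\chi(|\eta|)<Z^n(x_0)$. We fix one such vector and call it the *computed impulse* of the box $Q^n(x_0)$. An optimizer, when there is one, will do.

**Proposition 3.1.** *The function $U$ is bounded, Lipschitz in $x$ and $\frac12$-Hölder in $t$, uniformly in $h$ and $\delta$. There is $C_0$ such that, with $\varepsilon=C_0\mathcal E$:*

1. *$\|U(t_n)-IV^n\|\le\varepsilon$ for all $n$;*
2. *$\operatorname{def}(U(t))\le\varepsilon$ for all $t$;*
3. *for $(t,x)\in Q^n(x_0)$, the computed impulse of that box satisfies*

$$
\begin{aligned}
U(t,x+\xi)-U(t,x)&\ge c(|\xi|)-\varepsilon&&\text{if }\mu^n(x_0)>0,\\
U(t,x+\eta)-U(t,x)&\le-\chi(|\eta|)+\varepsilon&&\text{if }\mu^n(x_0)<0 .
\end{aligned}
$$

*Proof.* Let $P_\tau$ be the semigroup of the diffusion, and write $\|\psi\|_*=\sum_{|\alpha|\le2}\|\partial^\alpha\psi\|_{L^1}$. Both $\mathcal L$ and its adjoint $\mathcal L^*$ are uniformly elliptic with bounded Lipschitz coefficients. The classical Gaussian estimates [14, Chapter 1], [16, Chapter IV, §13] therefore provide a transition density $\Gamma(\tau,x,y)$ such that, for $0<\tau\le T+1$,

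$$
\partial_\tau\Gamma=\mathcal L^*_y\Gamma,\qquad\|\Gamma(\tau,x,\cdot)\|_*\le\frac C\tau,\qquad\int|\nabla_x\Gamma|\,dy\le\frac C{\sqrt\tau}.\tag{3.5}
$$

Since $\|\mu\|\le C$, the last bound shows that $U$ is uniformly Lipschitz in $x$. The Markov property then gives the Hölder bound in $t$.

*Step 1: interpolation.* Let $v=IV^n$ and $x\in\mathbb K$. Almost everywhere, $\partial_jv(x+z)$ is a convex combination of values of $D_jV^n$ at nodes within $C(|z|+\delta)$ of $x$. By Lemma 3.5,

$$
|v(x+z)-V^n(x)-z\cdot D^0V^n(x)|\le C\ell\,|z|(|z|+\delta).\tag{3.6}
$$

In particular, for all $y\in\mathbb R^d$ and $|z|\le C\delta$,

$$
|v(y+z)+v(y-z)-2v(y)|\le C\ell\delta^2.\tag{3.7}
$$

*Step 2: weak consistency in space.* For $a\in C_b^2$ and bounded $w$ on $\mathbb K$, we claim that

$$
\Big|\int\psi\,\big(I(aw)-a\,Iw\big)\Big|\le C\delta^2\|w\|\,\|\psi\|_* .\tag{3.8}
$$

Let $\phi_y$ be the hat function at $y\in\mathbb K$. Then $I(aw)-aIw=\sum_yw(y)(a(y)-a)\phi_y$. On the support of $\phi_y$,

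$$
a(y)-a(x)=\nabla a(y)\cdot(y-x)+O(\delta^2).
$$

Since $\int(y-x)\phi_y\,dx=0$, in the linear term we may subtract from $\psi$ its mean over that support. Poincaré's inequality bounds the contribution of $y$ by $C\delta^2\|w\|\int_{\operatorname{supp}\phi_y}(|\psi|+|\nabla\psi|)$. Summing over $y$ proves (3.8).

Interpolation commutes with lattice differences, so $I\Delta_eV^n=\Delta_ev$. With $\partial_e=e\cdot\nabla$,

$$
\int\psi\,a_e\Delta_ev=\int\partial_e^2(a_e\psi)(y)\int_{-1}^1(1-|r|)\,v(y+r\delta e)\,dr\,dy .
$$

By (3.7), the inner integral equals $v(y)+O(\ell\delta^2)$. A centred difference is treated in the same way, with one derivative and the weight $\frac12$ in place of $1-|r|$. Together with (3.8), this gives

$$
\Big|\int\psi\,I(a_e\Delta_eV^n)-\int\partial_e^2(a_e\psi)\,v\Big|+\Big|\int\psi\,I(b_jD^0_jV^n)+\int\partial_j(b_j\psi)\,v\Big|\le C\ell\delta^2\|\psi\|_* .\tag{3.9}
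$$

*Step 3: duality.* By (3.1) and (3.6),

$$
\frac{V^n-V^{n-1}}h=\mathcal AV^n+b\cdot D^0\big((1-\theta)V^n+\theta V^{n-1}\big)+f+\mu^n+O\big(\theta\ell(h+\delta)\big).
$$

Let $\bar v$ be piecewise affine in time with $\bar v(t_n)=IV^n$. By Lemma 3.3, on $[t_n,t_{n-1}]$ it is within $Ch$ of both $IV^n$ and $IV^{n-1}$. Also $\|If-f\|\le C\delta^2$. So (3.9) gives, at almost every time,

$$
\Big|\int\psi\,(\partial_t\bar v+f+\mu)+\int(\mathcal L^*\psi)\,\bar v\Big|\le C(h+\ell\delta^2)\|\psi\|_*+C\theta\ell(h+\delta)\|\psi\|_{L^1}.
$$

Fix $(t,x)$. At time $s\in[t,T]$, take $\psi=\Gamma(s-t+h^2,x,\cdot)$. The expression inside the absolute value is then $\frac d{ds}\int\psi\bar v+\int\psi(f+\mu)$. Integrate in $s$, and use (3.5) and $\|Ig-g\|\le C\delta^2$. We obtain

$$
\big|P_{h^2}\big(\bar v(t)-U(t)\big)(x)\big|\le C(h+\ell\delta^2)\int_0^T\frac{d\tau}{\tau+h^2}+C\theta\ell(h+\delta)+C\delta^2\le C\mathcal E .
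$$

The function $\bar v(t)-U(t)$ is uniformly Lipschitz, so $P_{h^2}$ changes it by $O(h)$. Therefore

$$
\|U(t)-IV^n\|+\|U(t)-IV^{n-1}\|\le C\mathcal E\qquad(t_n\le t\le t_{n-1}).\tag{3.10}
$$

This proves assertion 1.

*Step 4: the obstacles.* Interpolation at $x$ is an expectation over a random node with mean $x$ and variance $O(\delta^2)$. Lemmas 3.2 and 3.5 give $\operatorname{def}(IV^n)\le C(h+\delta^2)$. With (3.10), this proves assertion 2.

Suppose that $\mu^n(x_0)>0$, let $\xi$ be the computed impulse, and put

$$
F(x)=IV^{n-1}(x+\xi)-IV^{n-1}(x)-c(|\xi|).
$$

Then $F\le C(h+\delta^2)$ everywhere, and $F(x_0)>Z^n(x_0)-V^{n-1}(x_0)\ge-Ch$. For $z\in[-\delta,\delta]^d$, (3.7) gives

$$
F(x_0+z)\ge2F(x_0)-F(x_0-z)-C\ell\delta^2\ge-C(h+\ell\delta^2).
$$

With (3.10), this proves the first inequality of assertion 3. The second is symmetric. ∎

*Proof of Theorem 3.2.* A point where $\mu>0$ lies in a box with $\mu^n(x_0)>0$, and likewise for $\mu<0$. By Proposition 3.1 and Lemma 2.2, $U$ is a $C_0\mathcal E$-solution. Both $U$ and $V$ are $\rho$-regular for some $\rho$ independent of $h$ and $\delta$. For small $\mathcal E$, Proposition 2.1 gives $\|U-V\|\le C\mathcal E$. Assertion 1 of Proposition 3.1 finishes the proof. ∎

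## 4 Computed policies

A *feedback policy* for a player is a closed set $\mathcal D\subset[0,T]\times\mathbb R^d$ together with a Borel map from $\mathcal D$ to $\mathbb R^d$. A play *follows* the policy if, almost surely:

- each impulse of that player is made from a point of $\mathcal D$ and has the prescribed value;
- $(s,X_s)\notin\mathcal D$ for almost every $s$.

Nothing is required of the opponent.

An error of size $\varepsilon$ at each impulse could be exploited by an opponent who provokes many impulses. We prevent this with a safety margin. Take $C_0$ in Proposition 3.1 valid for all fixed costs of at least $k/2$, and put $\varepsilon=C_0\mathcal E$. Assume that $4\varepsilon\le k$. Run (3.1) twice, with terminal value $(1-2\varepsilon/k)g$:

- **Run $+$** uses the costs $(c-2\varepsilon,\chi+2\varepsilon)$. Let $\mathcal D_{\rm II}$ be the union of its boxes with $\mu^n(x_0)<0$.
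- **Run $-$** uses the costs $(c+2\varepsilon,\chi-2\varepsilon)$. Let $\mathcal D_{\rm I}$ be the union of its boxes with $\mu^n(x_0)>0$.

Both runs satisfy $[\mathbf H_g]$, because $(1-2\varepsilon/k)m\le m-2\varepsilon$. Both sets are closed, being locally finite unions of closed boxes. At a point of his set, a player uses the computed impulse of the first of his boxes that contains the point, in a fixed enumeration.

**Theorem 4.1.** *Let Assumptions 2.1 and 3.1 hold, and let $\mathcal E$ be small enough. In the continuous-time game with the original data, started at any $(t,x)$:*

1. *every admissible play following the policy of II satisfies $J\le V(t,x)+C\mathcal E$;*
2. *every admissible play following the policy of I satisfies $J\ge V(t,x)-C\mathcal E$;*
3. *there is an admissible play following both policies, with $\mathbb E\,\mathfrak n\le C$.*

*In particular, the two policies form a $2C\mathcal E$-Nash equilibrium.*

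*Proof.* Let $U^\pm$ and $\mu^\pm$ be the functions of Proposition 3.1 for the two runs. By Lemma 2.2, $U^+$ and $U^-$ are $C\varepsilon$-solutions of the original problem. Proposition 2.1 gives $\|U^\pm-V\|\le C\varepsilon$.

By construction, $\mu^+\ge0$ outside $\mathcal D_{\rm II}$ and $\mu^-\le0$ outside $\mathcal D_{\rm I}$. Let $\Delta U$ denote the change of $U$ caused by an impulse, and let $c$ or $\chi$ denote its original cost. Assertions 2 and 3 of Proposition 3.1, applied with the shifted costs, give

$$
\begin{aligned}
\Delta U^+&\le c-\varepsilon&&\text{for any impulse of I},\\
\Delta U^+&\le-\chi-\varepsilon&&\text{for a prescribed impulse of II},\\
\Delta U^-&\ge-\chi+\varepsilon&&\text{for any impulse of II},\\
\Delta U^-&\ge c+\varepsilon&&\text{for a prescribed impulse of I}.
\end{aligned}\tag{4.1}
$$

Stop a play just after its $i$-th impulse, or at $T$ if $\mathfrak n<i$. Call the resulting time and state $(T_i,X_{(i)})$. Between impulses, $U^\pm(s,X_s)+\int(f+\mu^\pm)$ is a martingale. Hence

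$$
\mathbb E\Big[U^\pm(T_i,X_{(i)})+\int_t^{T_i}(f+\mu^\pm)\,ds\Big]=U^\pm(t,x)+\mathbb E\sum_{j\le i\wedge\mathfrak n}\Delta_jU^\pm.\tag{4.2}
$$

For an admissible play following the policy of II, $\mu^+(s,X_s)\ge0$ for almost every $s$. Insert (4.1) in (4.2) and let $i\to\infty$. We get

$$
J\le U^+(t,x)+2\varepsilon\|g\|/k,
$$

which proves assertion 1. Assertion 2 is symmetric.

For assertion 3, construct the play recursively. Wait until the state first lies in $\mathcal D_{\rm I}\cup\mathcal D_{\rm II}$, execute the prescribed impulse with priority to II, and repeat. By (4.1), every impulse lowers $U^+-U^-$ by at least $2\varepsilon$. Between impulses, $\mu^+-\mu^-\ge0$. Subtracting the two identities (4.2) gives

$$
2\varepsilon\,\mathbb E[i\wedge\mathfrak n]\le2\|U^+-U^-\|\le C\varepsilon .
$$

So $\mathbb E\,\mathfrak n\le C$, and the impulses do not accumulate. By (4.1), each cost in this play is at most $2\max(\|U^+\|,\|U^-\|)$. The play is therefore admissible. ∎

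## 5 Sharpness of the orders

Take $d=1$, $\sigma=\sqrt2$, a constant drift $b$, $f=0$ and $g(x)=\frac k4\cos x$. The exact and numerical solutions are bounded by $k/4$, so the obstacles are inactive. Hence

$$
V(0,x)=\tfrac k4\operatorname{Re}\exp\big(ix+(ib-1)T\big),\qquad V^N(x)=\tfrac k4\operatorname{Re}\exp(ix+zT),
$$

where $\exp(hz)$ is the amplification factor of the scheme.

If $b=0$, then

$$
z=-\frac1h\log\Big(1+h\,\frac{2-2\cos\delta}{\delta^2}\Big)=-1+\frac h2+\frac{\delta^2}{12}+o(h+\delta^2).
$$

The error is therefore at least a constant times $h+\delta^2$.

If $b=\theta=1$ and $h\le\delta$, the amplification factor is multiplied by $1+h(\exp(i\delta)-1)/\delta$. This gives

$$
z=i-1+h-\delta/2+O(\delta^2).
$$

The error is then of order $\delta$, both when $h=\delta$ and when $h\le\delta/4$.

Thus none of the powers of $h$ and $\delta$ in Theorem 3.2 can be raised. We do not know whether the logarithms are necessary.

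## 6 Conclusion

Under Assumptions 2.1 and 3.1, the two implicit obstacles cost the explicit-impulse scheme at most logarithmic factors in accuracy. This holds for the value and for the computed policies. For discretization in time alone, order one holds under Assumption 2.1, without ellipticity.

We have not treated truncated domains, unbounded coefficients, anisotropic costs or identical costs. In particular, the theorems do not cover the numerical test of [13], which uses a geometric Brownian motion, a quadratic reward and identical costs. Remark 2.1 shows that, for identical costs, equation (1.1) alone need not identify the limit of a scheme.
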